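\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{algo}{Algorithm}

\newcommand{\LB}{\mathrm{LB}}
\newcommand{\UB}{\mathrm{UB}}
\newcommand{\WS}{\mathrm{WS}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{\mathcal{A}}
\renewcommand{\O}{\mathcal{O}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Refine}{\textsc{Refine}}
\DeclareMathOperator{\dir}{dir}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\conv}{conv}

\title{The optimal number of weighted sum problems for multi-factor approximation of multiobjective minimization problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
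\maketitle

\begin{abstract}
We determine how many weighted sum problems must be solved to obtain the multi-factor approximation of Bazgan, Ruzika, Thielen, and Vanderpooten for $p$-objective minimization problems. Given a $\sigma$-approximation algorithm for the weighted sum, their method approximates every solution with factors whose nontrivial entries add up to $\sigma p+\eps$. It makes $\O((\sigma L/\eps)^{p-1})$ calls, where $L$ is the logarithm of the range of the objective values.

We obtain the same guarantee with an adaptive algorithm and prove a matching lower bound. For $p\ge3$ and an exact weighted sum algorithm, the optimal number of calls is $\Theta(L^{p-1}\eps^{-(p-2)/2}/\log(p/\eps))$. For fixed $\sigma>1$, it is $\Theta(L^{p-1}\eps^{-(p-1)/2})$. Both are cases of one formula that is tight, up to factors depending only on $p$, for all $p\ge 2$ and $\sigma\ge1$ whenever $L\ge24\ln(\sigma p/\eps)$. The lower bound also shows that, for $p\ge 3$, the guarantee with $\eps=0$ can require exponentially many supported solutions in terms of $L$.
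\end{abstract}

\section{Introduction}

An optimization problem with several conflicting objectives usually has many efficient solutions, each representing a different compromise. Listing them is often out of reach, so one looks for a small set of solutions that approximates all others.

For many problems, the only general tool at hand is an algorithm for the \emph{weighted sum scalarization}, which minimizes a positive combination of the objectives. The approximation quality that this tool can deliver is well understood. Its cost is governed by the number of weight vectors used, since each of them requires solving a single objective problem and may add a solution to the output. This article asks how small that number can be.

\subsection{Previous work}

Papadimitriou and Yannakakis~\cite{PY} prove that $(1+\eps,\dots,1+\eps)$-approximations of polynomial size exist under mild assumptions, and they characterize when these can be computed efficiently. Approximations that are exact in some objectives are studied in~\cite{exact}. Computing such sets requires subroutines stronger than the weighted sum.

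For $p$-objective minimization problems, the results of Gla\ss er et al.~\cite{Glasser} turn a $\sigma$-approximation algorithm for the weighted sum into a $(\sigma p+\eps,\dots,\sigma p+\eps)$-approximation. Halffmann et al.~\cite{Halffmann} obtain trade-offs between the two factors for $p=2$, and Helfrich et al.~\cite{general} treat other scalarizations.

The work closest to ours is that of Bazgan, Ruzika, Thielen, and Vanderpooten~\cite{BRTV}. Their main theorem provides a set in which every feasible solution is approximated with some vector from
\begin{equation}\label{eq:A}
\A=\Big\{\alpha\in[1,\infty)^p:\ \alpha_i\le\sigma\text{ for some }i,\ \sum_{j:\alpha_j>1}\alpha_j=\sigma p+\eps\Big\}.
\end{equation}
They use a fixed grid of $\O((\sigma L/\eps)^{p-1})$ weight vectors, where $L$ is the logarithm of the ratio between an upper and a lower bound on the objective values. For $p=2$ and $\sigma=1$, they reduce this to $\O(L\log(L/\eps))$ by bisection. They also show that, for $\sigma=1$, supported solutions cannot achieve the sum $p-\eps$, but they give no lower bound on the number of calls. Bachtler~\cite[Corollary~4.5]{Bachtler} observes that the set of all supported solutions achieves the sum $p$.

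A related line of work concerns convex approximation sets, which contain an approximate solution for every weight vector~\cite{DY,chord}. Adaptive polynomial-time algorithms for them are given by Helfrich et al.~\cite{convex} and Nemesch et al.~\cite{inner,parametric}. In the approximation of convex bodies in $\R^p$ by polytopes, the worst-case order is $\eps^{-(p-1)/2}$~\cite{Dudley}; see~\cite{Kamenev,AUU} for adaptive methods with exact subproblems. This suggests that the exponent of $1/\eps$ in~\cite{BRTV} might be halved. It turns out that halving is optimal for fixed $\sigma>1$, and that one can do better for $\sigma=1$.

\subsection{Our contribution}

Let $0<\eps\le1$, and put
\[
\delta=\frac{\eps}{\sigma p},\qquad \ell=\ln\frac1\delta,\qquad \tau=\min\{\sigma-1,1\}.
\]
We show that the worst-case number of calls needed for the guarantee~\eqref{eq:A} is of order
\begin{equation}\label{eq:N}
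N=L^{p-1}\left(1+\frac{\delta^{-(p-2)/2}}{\ell}+\Big(\frac{\tau}{\sqrt\delta}\Big)^{p-1}\right).
\end{equation}
Theorem~\ref{thm:main} gives a deterministic algorithm with $\O(N)$ calls if $L\ge\ell$, and Theorem~\ref{thm:lower} shows that $\Omega(N)$ calls are necessary if $L\ge24\ell$. All hidden constants depend only on $p$. For $L<\ell$, the upper bound holds with $\ell$ in place of $L$, and $\O((L/\sqrt\delta)^{p-1})$ calls suffice for every $L$. We do not claim tightness for $L<24\ell$. The main cases are as follows.

\begin{center}
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{lll}
\hline
 & calls in~\cite{BRTV} & optimal number of calls\\
\hline
$\sigma=1$, $p\ge3$ & $\O(L^{p-1}\eps^{-(p-1)})$ & $\Theta(L^{p-1}\eps^{-(p-2)/2}/\log(p/\eps))$\\
$\sigma>1$ fixed, $p\ge 2$ & $\O(L^{p-1}\eps^{-(p-1)})$ & $\Theta(L^{p-1}\eps^{-(p-1)/2})$\\
$\sigma=1$, $p=2$ & $\O(L\log(L/\eps))$ & $\Theta(L)$\\
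\hline
\end{tabular}
\end{center}

As in~\cite{BRTV}, we measure the cost by the calls to the weighted sum algorithm. The remaining work is polynomial, although choosing a weight vector is more expensive than on a fixed grid. Our lower bound applies already to the size of the output. For $\sigma=1$, it therefore also determines how many supported solutions the guarantee requires.

Three observations lead to the algorithm. First, in logarithmic coordinates, each call settles a ball of directions in the objective space, and a center-of-gravity rule covers all directions by few such balls. Second, if $\sigma$ is close to $1$, high precision is needed mainly where one objective contributes almost nothing to the weighted sum of the returned solution. The balls are large there, which saves a factor $\delta^{-1/2}$. Third, such a solution also settles a long tube of directions, which saves the factor $\ell$.

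Section~\ref{sec:prelim} fixes the setting. Section~\ref{sec:main} contains the algorithm for general $\sigma$ (Subsection~\ref{sub:general}), its refinement for $\sigma$ close to $1$ (Subsections~\ref{sub:exact} and~\ref{sub:bi}), and the lower bound (Subsection~\ref{sub:tight}). Applications follow in Section~\ref{sec:appl} and open questions in Section~\ref{sec:concl}.

\section{Preliminaries}\label{sec:prelim}

We consider the minimization of $f=(f_1,\dots,f_p)$ over a nonempty set $X$, where $p\ge2$ is constant. The objective values are rational and polynomially computable, and they lie between known bounds $0<\LB\le\UB$ of polynomial encoding length. Let $L=\max\{1,\ln(\UB/\LB)\}$ and $d=p-1$. The parameters $\delta,\ell,\tau$ are as above; note that $\delta\le\frac12$, $\ln\sigma\le\ell$, and $\sigma p+\eps=\sigma p(1+\delta)$.

Quotients, exponentials, logarithms, and inequalities of vectors are taken componentwise. We write $|\cdot|$ for the Euclidean norm and $\mathbf 1$ for the all-ones vector.

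\subsection{Notions of approximation}

\begin{definition}[\cite{BRTV}]
A solution $x$ \emph{$\alpha$-approximates} $x'$ if $f_j(x)\le\alpha_jf_j(x')$ for all $j$. A set $P\subseteq X$ is an \emph{$\A$-approximation} if every $x'\in X$ is $\alpha$-approximated by some $x\in P$ for some $\alpha\in\A$.
\end{definition}

Throughout, $\A$ is the set~\eqref{eq:A}. For a positive vector $\rho$, let $\Phi(\rho)=\sum_{j:\rho_j>1}\rho_j$. The function $\Phi$ is nondecreasing and lower semicontinuous.

\begin{lemma}\label{lem:phi}
Let $\rho=f(x)/f(x')$. Then $x$ $\alpha$-approximates $x'$ for some $\alpha\in\A$ if and only if $\min_j\rho_j\le\sigma$ and $\Phi(\rho)\le\sigma p(1+\delta)$.
\end{lemma}

\begin{proof}
Necessity follows from monotonicity. Conversely, put $\alpha_j=\max\{1,\rho_j\}$ and fix $i$ with $\alpha_i\le\sigma$. If $\alpha_j>1$ for some $j\ne i$, increase this entry until $\Phi(\alpha)=\sigma p+\eps$. Otherwise $\Phi(\alpha)\le\sigma$, and we replace one entry other than the $i$th by $\sigma p+\eps-\Phi(\alpha)>1$.
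\end{proof}

\subsection{Weighted sum scalarization}

We are given an algorithm $\WS_\sigma$ that, for a positive vector $w$, returns $x\in X$ with $w\cdot f(x)\le\sigma\,w\cdot f(x')$ for all $x'\in X$. No consistency between its outputs is assumed. A solution is \emph{supported} if it minimizes $w\cdot f$ for some positive $w$. An algorithm is \emph{generic} if it obtains feasible solutions only by calling $\WS_\sigma$. The algorithms in~\cite{BRTV} and in this article are generic.

\begin{lemma}[\cite{BRTV}]\label{lem:one}
Every output $x$ of $\WS_\sigma$ satisfies $\min_jf_j(x)/f_j(x')\le\sigma$ for all $x'\in X$.
\end{lemma}

\begin{proof}
Otherwise $w\cdot f(x)>\sigma\,w\cdot f(x')$ would hold for every positive $w$.
\end{proof}

We describe the algorithms in real arithmetic and discuss rounding in Appendix~\ref{app:round}. Their output is always the set of all solutions returned by $\WS_\sigma$.

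\section{Multi-factor approximation with the optimal number of calls}\label{sec:main}

\subsection{General results}\label{sub:general}

We first turn the task into a covering problem in the $d$-dimensional space $H=\{u\in\R^p:\sum_ju_j=0\}$. All balls and volumes are taken in $H$. The \emph{direction} $\dir y$ of a positive vector $y$ is the orthogonal projection of $\ln y$ onto $H$. The directions of all feasible points lie in the ball $U$ of radius $\sqrt p\,L$ about the origin.

A \emph{call at $v\in H$} runs $\WS_\sigma$ with $w=e^{-v}$. Its \emph{answer} consists of $v$, the returned solution $x$, and the vectors $q,g,c$ given by
\[
q_j=\frac{w_jf_j(x)}{w\cdot f(x)},\qquad g=q-\tfrac1p\mathbf1\in H,\qquad c=v+g.
\]
Thus $q_j$ is the share of objective $j$ in the weighted sum, and $|g|<1$. We call $c$ the \emph{center} of the answer. For $h,u\in H$, define
\[
\pi_j(h)=\frac{e^{h_j}}{\sum_ie^{h_i}},\qquad \rho_j(u)=\frac{q_j}{\pi_j(u-v)}.
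\]
Moving $h$ by a distance $s$ changes $\pi_j(h)$ by a factor of at most $e^{2s}$. The answer \emph{covers} $u$ if $\Phi(\sigma\rho(u))\le\sigma p(1+\delta)$. This holds in particular if $\sum_j\rho_j(u)\le p(1+\delta)$.

\begin{proposition}\label{prop:cover}
Every answer satisfies $f(x)/y\le\sigma\rho(\dir y)$ for all $y\in f(X)$. Hence, if a set of answers covers $U$, their solutions form an $\A$-approximation.
\end{proposition}

\begin{proof}
Let $u=\dir y$. Since $y$ is a multiple of $e^u$, we have $w_jy_j/(w\cdot y)=\pi_j(u-v)$. Therefore
\[
w_jf_j(x)=q_j\,w\cdot f(x)\le\sigma q_j\,w\cdot y=\sigma\rho_j(u)\,w_jy_j.
\]
The second claim follows from Lemmas~\ref{lem:phi} and~\ref{lem:one}.
\end{proof}

The next lemma shows that an answer covers the ball with center $c$ that has $v$ on its boundary.

\begin{lemma}\label{lem:ball}
For all $u\in H$, we have $\sum_j\rho_j(u)\le p\exp\big(\frac12(|u-c|^2-|g|^2)\big)$.
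\end{lemma}

\begin{proof}
With $h=u-v$,
\[
\frac1p\sum_j\rho_j(u)=\Big(\sum_jq_je^{-h_j}\Big)\Big(\frac1p\sum_je^{h_j}\Big).
\]
Hoeffding's lemma~\cite{Hoeffding} states that $\ln\mathbb E e^Z\le\mathbb EZ+m^2/8$ if $Z$ takes values in an interval of length $m$. Apply it to both factors, using $(\max_jh_j-\min_jh_j)^2\le2|h|^2$ and $\sum_jh_j=0$. The logarithm of the product is then at most $-g\cdot h+\frac12|h|^2=\frac12(|h-g|^2-|g|^2)$.
\end{proof}

Given a list of answers, let
\[
\psi(u)=\min\big(|u-c|^2-|g|^2\big),
\]
where the minimum ranges over the list and is $+\infty$ for the empty list. Since $e^{\delta/2}\le1+\delta$, every $u$ with $\psi(u)\le\delta$ is covered.

To decrease $\psi$, we run the center-of-gravity method of Levin and Newman~\cite{Levin,Newman} in many small cells that share their cuts. Let $b_j\in H$ be the $j$th unit vector minus $\frac1p\mathbf1$. Then $|b_j|<1$ and $b_p=-(b_1+\dots+b_d)$. For $s>0$, the \emph{$s$-cells} are the closed fundamental parallelotopes of the lattice with basis $\frac s{2p}b_1,\dots,\frac s{2p}b_d$. They tile $H$ and have diameter at most $s/2$. For an $s$-cell $Q$ with midpoint $m_Q$, put
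\[
\psi_Q(u)=\psi(u)-|u-m_Q|^2,\qquad K_Q=\{u\in H:\|u-m_Q\|_\infty\le s,\ \psi_Q(u)\ge0\}.
\]
The function $\psi_Q$ is a minimum of affine functions, so $K_Q$ is a polytope.

\begin{algo}[$\Refine(D,s)$]\label{alg:refine}
The input is a bounded set $D\subseteq H$, a number $s>0$, and a list of answers, which is empty unless stated otherwise. An $s$-cell $Q$ is \emph{active} if it meets $D$ and $\max_{u\in Q}\psi_Q(u)>s^2/2$. While an active cell exists, perform the following \emph{round}:
\begin{enumerate}
\item Compute the centroid of $K_Q$ for every active cell $Q$.
\item Make a call at each of these centroids and add the answers to the list.
\end{enumerate}
\end{algo}

For an active cell, $K_Q$ has nonempty interior and lies within distance $(\sqrt p+\frac12)s\le ps$ of $D$. In particular, all calls are made within distance $ps$ of $D$. On termination, $\psi\le s^2/2+s^2/4\le s^2$ on $D$.

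The analysis rests on the following lemma, which is proved in Appendix~\ref{app:count}. The idea that a small convex set must correspond to a large set of slopes is familiar from Alexandrov's maximum principle and from polarity arguments in polytope approximation~\cite{AAFM,NNR}.

\begin{lemma}\label{lem:count}
Suppose that $D$ and the centers of all answers in the list lie in a ball of radius $\Gamma\ge s$. For every $\nu>0$, the number of active cells with $\vol K_Q\le\nu$ is $\O(\nu\,\Gamma^ds^{-2d})$.
\end{lemma}

\begin{lemma}\label{lem:round}
Let $\theta=1-1/e$, and suppose that $\vol K_Q\le\nu$ for all active cells when $\Refine(D,s)$ starts. If the hypothesis of Lemma~\ref{lem:count} holds after $i$ rounds, then the next round makes $\O(\theta^i\nu\,\Gamma^ds^{-2d})$ calls.
\end{lemma}

\begin{proof}
Since $\psi$ only decreases, a cell $Q$ that is active after $i$ rounds was active in each of them. The call at the centroid $v$ of $K_Q$ adds the affine function $|u-c|^2-|g|^2-|u-m_Q|^2$ to the minimum defining $\psi_Q$. This function is nonpositive at $v$. It is not constant, as $Q$ remains active. By Gr\"unbaum's theorem~\cite{Gruenbaum}, a closed halfspace containing the centroid of a convex body contains at least a fraction $1/e$ of its volume. Thus $\vol K_Q\le\theta^i\nu$ after $i$ rounds, and Lemma~\ref{lem:count} applies.
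\end{proof}

\begin{proposition}\label{prop:refine}
Let $s\le R\le\Gamma$, and let $D$ have diameter at most $R$. Run $\Refine(D,s)$ until it terminates or receives an answer with $|g|>\Gamma$. This takes $\O\big((R/s)^d(1+\ln(\Gamma/R))\big)$ calls.
\end{proposition}

\begin{proof}
Before the run stops, $D$ and all centers lie in a ball of radius $(p+2)\Gamma$. Only $\O((R/s)^d)$ cells meet $D$, and initially $\vol K_Q=\O(s^d)$. By Lemma~\ref{lem:round}, the number of calls is at most a constant times
\[
\sum_{i\ge0}\min\big\{(R/s)^d,\ \theta^i(\Gamma/s)^d\big\}=\O\big((R/s)^d(1+\ln(\Gamma/R))\big).\qedhere
\]
\end{proof}

\begin{theorem}\label{thm:general}
For every $\sigma\ge1$, $\Refine(U,\sqrt\delta)$ yields an $\A$-approximation with $\O(L^d\delta^{-d/2})$ calls.
\end{theorem}

\begin{proof}
Apply Proposition~\ref{prop:refine} with $R=\Gamma=2\sqrt p\,L$. Since $|g|<1$, the run terminates with $\psi\le\delta$ on $U$. Now use Proposition~\ref{prop:cover}.
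\end{proof}

\subsection{Exact and nearly exact weighted sum algorithms}\label{sub:exact}

Theorem~\ref{thm:general} gives $\O(N)$ calls if $\tau$ is bounded away from zero. For small $\tau$, we exploit that ratios of at most $1$ do not contribute to $\Phi$. Fix
\[
r=\frac1{8p},\qquad\tau_0=\frac1{64p^3},\qquad s_k=2^{-k}\frac r{4p}\quad(k\ge0),
\]
and let $s_*$ be the largest $s_k$ not exceeding $\sqrt\delta$. Then $s_*=\Theta(\sqrt\delta)$. The $\O(L^d)$ many $r$-cells that meet $U$ are called \emph{blocks}. An answer is \emph{near} a block $B$ if $|u-v|\le r$ for all $u\in B$. This holds whenever $v$ is within distance $r/2$ of $B$.

An answer is \emph{$s$-lopsided} if $\min_jq_j<2s$. For an $r$-lopsided answer,
\begin{equation}\label{eq:long}
|g|>\frac1p-2r>\frac1{2p}>2\tau_0+3r.
\end{equation}
The next two lemmas describe what is covered by an answer that is not lopsided and by one that is.

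\begin{lemma}\label{lem:local}
Let $0<s\le r$, consider an answer that is not $s$-lopsided, and let $|u-v|\le s$.
\begin{enumerate}
\item[(a)] For every $j$, we have $\sum_{i\ne j}\rho_i(u)\le p$.
\item[(b)] If the answer does not cover $u$, then $\sigma>1$ and
\[
|u-\dir f(x)|\le2p^2(\sigma-1),\qquad|g|\le2(\sigma-1)+3s.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Write $\pi=\pi(u-v)$ and $\rho=\rho(u)$. Since $e^{-2s}\le p\pi_i\le e^{2s}$ and $q_j\ge2s$,
\[
\sum_{i\ne j}\rho_i\le pe^{2s}(1-q_j)\le pe^{2s-q_j}\le p.
\]
This proves (a). If $u$ is not covered, (a) implies $\sigma\rho_j>1$ for all $j$. All terms on the left of
\[
\sum_j\pi_j(\sigma\rho_j-1)=\sigma-1
\]
are then positive. As $\pi_j\ge1/(2p)$, we get $0<\ln(\sigma\rho_j)\le2p(\sigma-1)$. The projection of $\ln(\sigma\rho)$ onto $H$ is $\dir f(x)-u$, so this vector has length at most $2p^{3/2}(\sigma-1)$.

Moreover, $q_j>\pi_j/\sigma$ gives $\|q-\pi\|_1=2\sum_j\max\{\pi_j-q_j,0\}\le2(\sigma-1)$. Together with $\|\pi-\frac1p\mathbf1\|_1\le e^{2s}-1\le3s$, this bounds $|g|$.
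\end{proof}

\begin{lemma}\label{lem:tube}
An answer near a block $B$ with $q_j<2s$ covers $B-\lambda b_j$ for all $1\le\lambda\le\ln(r/s)$.
\end{lemma}

\begin{proof}
We have $e^{-\lambda}\le\frac12$ and $q_je^\lambda\le2r=\frac1{4p}$. Hence
\[
\sum_i\rho_i(v-\lambda b_j)=(d+e^{-\lambda})(1-q_j+q_je^\lambda)\le\Big(p-\frac12\Big)\Big(1+\frac1{4p}\Big)\le pe^{-1/(4p)}.
\]
Every point of $B-\lambda b_j$ is within distance $r$ of $v-\lambda b_j$. Moving there increases the sum by a factor of at most $e^{2r}=e^{1/(4p)}$.
\end{proof}

Suppose that each block in some family comes with an $s$-lopsided answer near it, where $s\le r$. To \emph{thin out} the family means to discard each member that is one of the translates covered by these answers according to Lemma~\ref{lem:tube}. This requires no calls.

\begin{corollary}\label{cor:thin}
Thinning out leaves $\O(L^d/\ln(1/s)+L^{d-1})$ blocks.
\end{corollary}

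\begin{proof}
Fix $j$ and consider the members whose answer has $q_j<2s$. Group the blocks into rows, where two blocks share a row if they differ by a translation $\lambda b_j$. The offsets $\lambda$ are multiples of $r/(2p)$. There are $\O(L^{d-1})$ rows, each of length $\O(L)$. Two remaining members in one row have an offset with $|\lambda|<1$ or $|\lambda|>\ln(r/s)$. Thus each interval of offsets of length $\max\{1,\ln(r/s)\}=\Omega(\ln(1/s))$ contains $\O(1)$ of them. Sum over the rows and over $j$.
\end{proof}

As long as all answers are lopsided, their balls have radius bounded away from zero. Refining through successive scales then saves a factor $\delta^{-1/2}$.

\begin{proposition}\label{prop:scales}
Let $p\ge3$, let $B$ be a block, and let $D_k$ be the set of points within distance $ps_k$ of $B$. Run $\Refine(D_k,s_k)$ for $s_k=s_0,s_1,\dots,s_*$ with one common, initially empty list, and stop as soon as an answer is not $r$-lopsided. This takes $\O(\delta^{-(d-1)/2})$ calls, and all answers are near $B$. If the process is not stopped early, it covers $B$.
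\end{proposition}

\begin{proof}
All calls are within distance $2ps_0=r/2$ of $B$, and a complete run ends with $\psi\le s_*^2\le\delta$ on $B$. It remains to count the calls. For $k=0$, there are $\O(1)$ by Proposition~\ref{prop:refine}.

Let $k\ge1$ and $s=s_k$, and consider an active cell $Q$ at the start of $\Refine(D_k,s)$. Since $K_Q\subseteq D_{k-1}$, the previous run ensures that
\[
0\le\psi_Q\le\psi\le4s^2\quad\text{on }K_Q.
\]
At almost every $u\in K_Q$, the gradient of $\psi_Q$ is $2(m_Q-c)$, where $c$ is the center of an answer attaining $\psi(u)$. From $\psi(u)\ge0$ and~\eqref{eq:long}, we get $|u-c|\ge|g|>1/(2p)$. Since $|u-m_Q|\le ps_0=1/(32p)$, it follows that $|\nabla\psi_Q|\ge1/(2p)$.

On every segment in $K_Q$, the concave function $\psi_Q$ has total variation at most $8s^2$. Integrating along the axes of an orthonormal basis of $H$ gives
\[
\frac{\vol K_Q}{2p}\le\int_{K_Q}|\nabla\psi_Q|\le\sum_{i=1}^d\int_{K_Q}|\partial_i\psi_Q|=\O(s^2\cdot s^{d-1}).
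\]
By Lemma~\ref{lem:round} with $\nu=\O(s^{d+1})$ and $\Gamma=\O(1)$, this run makes $\O(s^{1-d})$ calls. As $d\ge2$, the sum over all scales is $\O(s_*^{1-d})$.
\end{proof}

Now assume $\tau\le\tau_0$, so that $\tau=\sigma-1$. A block $B$ is \emph{reduced} by an answer near $B$ that is not $r$-lopsided. By Lemma~\ref{lem:local}(b), this answer covers all of $B$ outside the set
\[
E_B=\{u\in B:|u-\dir f(x)|\le2p^2\tau\}.
\]

\begin{algo}[for $p\ge3$ and $\tau\le\tau_0$]\label{alg:main}
Put $t=r\delta^{1/(4d)}$ and $R=4p^2\tau+ps_*$.
\begin{enumerate}
\item In each block $B$, make calls at $\O((r/t)^d)$ points of $B$ such that every point of $B$ is within distance $t$ of one of them. If one of these answers is not $r$-lopsided, set $B$ aside as reduced. Otherwise, keep $B$ if one of them is $t$-lopsided, and discard it if none is. Thin out the kept blocks with $s=t$.
\item Apply the process of Proposition~\ref{prop:scales} to each block that remains after this thinning. If it stops early, set the block aside as reduced.
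\item For each reduced block $B$, run $\Refine(E_B,s_*)$, and stop at the first answer with $|g|>4R$. Keep $B$ if such an answer occurs and is $R$-lopsided, and discard it otherwise. Thin out the kept blocks with $s=R$.
\item For each block $B$ that remains after Step~3, run $\Refine(E_B,s_*)$ to termination.
\end{enumerate}
\end{algo}

\begin{proposition}\label{prop:steps}
Let $\tau\le\tau_0$ and $L\ge\ell$.
\begin{enumerate}
\item[(a)] For $p\ge3$, Steps 1 and 2 cover or reduce every block with $\O(L^d\delta^{-(d-1)/2}/\ell)$ calls.
\item[(b)] For $p\ge2$, Steps 3 and 4 cover any family of reduced blocks with $\O(L^d(1+(\tau/\sqrt\delta)^d))$ calls.
\end{enumerate}
\end{proposition}

\begin{proof}
(a) If all answers made for $B$ in Step~1 are $r$-lopsided and none is $t$-lopsided, then each covers the ball of radius $t$ about its point $v$, by~\eqref{eq:long} and Lemma~\ref{lem:local}(b). So $B$ is covered. Blocks discarded by thinning are covered too, and Step~2 covers or reduces the remaining ones.

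Step~1 makes $\O(L^d\delta^{-1/4})$ calls, which is within the claimed bound because $d\ge2$. Since $\ln(1/t)=\Theta(\ell)$ and $L\ge\ell$, Corollary~\ref{cor:thin} leaves $\O(L^d/\ell)$ blocks. Each costs $\O(\delta^{-(d-1)/2})$ calls in Step~2.

(b) We have $s_*\le R\le r/2+r/4<r$, and $E_B$ has diameter at most $4p^2\tau$. Every call for $B$ in Step~3 is within distance $ps_*$ of $E_B$. Its answer is therefore near $B$, and $|u-v|\le R$ for all $u\in E_B$. If the run terminates, it covers $E_B$. If it stops at an answer that is not $R$-lopsided, that answer covers $E_B$ by Lemma~\ref{lem:local}(b), because $|g|>4R\ge2\tau+3R$. The other blocks are covered by thinning or in Step~4.

By Proposition~\ref{prop:refine} with $\Gamma=4R$, Step~3 costs $\O((R/s_*)^d)$ calls per block. Since $\ln(1/R)\le\ln(1/s_*)=\O(L)$, thinning leaves $\O(L^d/\ln(1/R))$ blocks. By Proposition~\ref{prop:refine} with $\Gamma=1$, each costs $\O((R/s_*)^d\ln(1/R))$ calls in Step~4. The logarithms cancel, and $R/s_*=\O(1+\tau/\sqrt\delta)$.
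\end{proof}

\subsection{Biobjective problems}\label{sub:bi}

For $p=2$, Step~1 would be too expensive. We replace Steps~1 and~2 by a sweep. It uses bisection, as does the biobjective algorithm of~\cite{BRTV}, and pays for each long bisection with the blocks that can be skipped afterwards.

\begin{proposition}\label{prop:bi}
For $p=2$ and $\tau\le\tau_0$, all blocks can be covered or reduced with $\O(L+\ell)$ calls.
\end{proposition}

\begin{proof}
Orient the line $H$ so that $-b_1$ points to the right. Since $g=(2q_1-1)b_1$, Lemma~\ref{lem:ball} and~\eqref{eq:long} show that an answer at $v\in B$ with $q_1<2r$ covers the part of $B$ to the right of $v$. An answer with $q_2<2r$ covers the part to the left.

Process the blocks from left to right. Work on a block $B$ ends as soon as an answer is not $r$-lopsided, since $B$ is then reduced. The first call is at the right endpoint of $B$. If $q_2<2r$, then $B$ is covered. Otherwise put $J=B$ and repeatedly call at the midpoint of $J$, keeping the left half if $q_1<2r$ and the right half if $q_2<2r$. Throughout, $B\setminus J$ is covered and the answer at the right endpoint of $J$ has $q_1<2r$.

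Stop when this answer is not $|J|$-lopsided or when $|J|\le\delta/3$, where $|J|$ is the length of $J$. In the first case, it covers $J$ by Lemma~\ref{lem:local}(b) and~\eqref{eq:long}. In the second, it covers $J$ because $|u-c|^2-|g|^2\le3|u-v|\le\delta$ for $u\in J$.

Suppose that $B$ takes $k\ge2$ calls. Then $k=\O(\ell)$. Before the last call, we had $|J|\le2^{1-k}r$ and an answer with $q_1<2|J|$. By Lemma~\ref{lem:tube}, the $r$-cells $B-\lambda b_1$ with $1\le\lambda\le(k-1)\ln2$ are covered, and the sweep skips them. Charge all but $\O(1)$ of the $k$ calls to these cells, $\O(1)$ to each. Two blocks that charge the same cell have offset less than $1$, as otherwise the right one would have been skipped. So each cell is charged $\O(1)$ times, and only $\O(L+\ell)$ cells can be charged.
\end{proof}

This completes the upper bound.

\begin{theorem}\label{thm:main}
Let $p\ge2$, $\sigma\ge1$, $0<\eps\le1$, and $L\ge\ell$. A deterministic generic algorithm computes an $\A$-approximation with
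\[
\O\left(L^{p-1}\left(1+\frac{\delta^{-(p-2)/2}}{\ln(1/\delta)}+\Big(\frac\tau{\sqrt\delta}\Big)^{p-1}\right)\right)
\]
calls to $\WS_\sigma$. The hidden constant depends only on $p$.
\end{theorem}

\begin{proof}
For $\tau>\tau_0$, use Theorem~\ref{thm:general}. Otherwise, Propositions~\ref{prop:steps} and~\ref{prop:bi} show how to cover all blocks with the stated number of calls, and Proposition~\ref{prop:cover} applies.
\end{proof}

The term containing $\tau$ is caused entirely by the one objective that is approximated within $\sigma$ anyway.

\begin{corollary}\label{cor:drop}
For every $\sigma\ge1$ and $L\ge\ell$, a set $P$ with the following property can be computed with $\O(L^{p-1}(1+\delta^{-(p-2)/2}/\ell))$ calls. For every $x'\in X$, there is $x\in P$ such that the smallest ratio $f_j(x)/f_j(x')$ is at most $\sigma$ and the other $p-1$ ratios add up to at most $\sigma p+\eps$.
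\end{corollary}

\begin{proof}
In the definition of covering, replace $\Phi$ by the sum of the $p-1$ largest entries, which is also nondecreasing. Lemmas~\ref{lem:ball} and~\ref{lem:tube} still apply, since their proofs bound the full sum. By Lemma~\ref{lem:local}(a), an answer that is not $s$-lopsided now covers the entire ball of radius $s$ about $v$, whatever $\sigma$ is. Hence Steps~1 and~2, or the sweep for $p=2$, cover all blocks.
\end{proof}

\subsection{Tightness results}\label{sub:tight}

We now show that each term of~\eqref{eq:N} is necessary. As in the tightness example of~\cite{BRTV}, we hide feasible points behind the convex hull of others. Here, each hidden point can be approximated by only one visible point. Throughout this subsection, $L\ge24\ell$.

\begin{lemma}\label{lem:force}
Let $V,W\subseteq[e^{-L/4},e^{L/4}]^p$ be finite and nonempty with $W\subseteq\conv V+\R^p_{\ge0}$. Suppose that distinct partners $z(y)\in V$ are assigned to the points $y\in W$ such that
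\begin{equation}\label{eq:force}
\Phi(\sigma z/y)>\sigma p(1+\delta)\qquad\text{for all }y\in W\text{ and }z\in V\setminus\{z(y)\}.
\end{equation}
Then there are an instance with values in $[\LB,\UB]$ and an algorithm $\WS_\sigma$ for it such that every $\A$-approximation consisting of outputs of $\WS_\sigma$ has at least $|W|$ elements. For $\sigma=1$, this holds for every $\A$-approximation consisting of supported solutions.
\end{lemma}

\begin{proof}
Since $\ln\sigma\le\ell\le L/24$, a common scaling moves $V$ and $W/\sigma$ into $(\LB,\UB)^p$. By lower semicontinuity, \eqref{eq:force} survives small perturbations. Increase the points of $W$ slightly, so that they lie in the interior of $\conv V+\R^p_{\ge0}$, and then perturb further so that $V$ and $W/\sigma$ are rational.

Let $X=V\cup(W/\sigma)$, let $f$ be the identity, and let $\WS_\sigma(w)$ return a minimizer of $w\cdot z$ over $V$. Its value is less than $w\cdot y$ for all $y\in W$. Hence it is a $\sigma$-approximation, and for $\sigma=1$ all supported solutions lie in $V$. By Lemma~\ref{lem:phi} and~\eqref{eq:force}, an $\A$-approximation inside $V$ must contain $z(y)$ in order to approximate $y/\sigma$.
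\end{proof}

Both constructions below use well separated clusters of points. Note that a vector $h$ with at most $p$ entries and entry sum zero satisfies
\begin{equation}\label{eq:h}
\max_jh_j\ge\frac{|h|}{2p},\qquad\text{and}\qquad\sum_j(e^{h_j}-1)\ge\frac{|h|^2}3\quad\text{if }|h|\le1.
\end{equation}
The second inequality follows from $e^a\ge1+a+a^2/3$ for $a\ge-1$.

\begin{lemma}\label{lem:cluster}
Let $2\le n\le p$, $T\ge1$, and $0\le\beta\le1$. There is a set $Z$ of $\Omega(T^{n-1}(1+\beta/\sqrt\delta)^{n-1})$ vectors in $\R^n$, each with entry sum zero and norm at most $T+1$, such that the difference $h$ of any two distinct elements satisfies
\[
\text{(i)}\quad4\sqrt{p\delta}\le|h|<\beta\qquad\text{or}\qquad\text{(ii)}\quad\max_jh_j\ge\ln(2p).
\]
\end{lemma}

\begin{proof}
In the hyperplane of vectors with entry sum zero, take a maximal $(2p\ln(2p)+1)$-separated subset of the ball of radius $T$ and a maximal $4\sqrt{p\delta}$-separated subset of the ball of radius $\beta/3$, both about the origin. Let $Z$ be their Minkowski sum. Comparing volumes gives its size, and~\eqref{eq:h} gives the alternative.
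\end{proof}

\begin{theorem}\label{thm:lower}
Let $p\ge2$, $\sigma\ge1$, $0<\eps\le1$, and $L\ge24\ell$. There are an instance and an algorithm $\WS_\sigma$ such that every $\A$-approximation consisting of outputs of $\WS_\sigma$ has $\Omega(N)$ elements. In particular, every successful run of a generic algorithm, deterministic or randomized, makes $\Omega(N)$ calls. For $\sigma=1$, every $\A$-approximation consisting of supported solutions has $\Omega(N)$ elements.
\end{theorem}

\begin{proof}
We give two constructions for Lemma~\ref{lem:force} and use the larger one.

\smallskip\noindent
\emph{The first and third terms of $N$.} Take $Z$ from Lemma~\ref{lem:cluster} with $n=p$, $T=L/8$, and $\beta=\min\{\ln\sigma,1\}\ge\tau/2$. Let $V=W=\{e^u:u\in Z\}$, with each point as its own partner. For distinct points, $\sigma z/y=\sigma e^h$. In case~(i), all entries of this vector exceed $1$, so~\eqref{eq:h} gives $\Phi(\sigma e^h)\ge\sigma(p+\frac{16}3p\delta)$. In case~(ii), one entry is at least $2\sigma p$. Thus~\eqref{eq:force} holds, and $|W|=\Omega(L^d(1+(\tau/\sqrt\delta)^d))$.

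\smallskip\noindent
\emph{The second term of $N$.} We may assume $p\ge3$ and $\delta\le1/(8p)$, since otherwise this term is $\O(L^d)$. As $\Phi(\sigma\rho)\ge\sigma\Phi(\rho)$, it suffices to ensure $\Phi(z/y)>p(1+\delta)$ in~\eqref{eq:force}. Put
\[
\mu=\frac{1-\delta}{p(1+2\delta)},\qquad a=\frac{1-\delta}{1-\mu},\qquad\beta=\ln\Big(1+\frac1{2d}\Big).
\]
From $\mu\ge(1-3\delta)/p$, we get $1-\mu\le d(1+3\delta)/p$. Consequently,
\[
da\ge p(1-4\delta)\ge p-\tfrac12,\qquad e^\beta\le a\le2.
\]
Take $Z\subseteq\R^d$ from Lemma~\ref{lem:cluster} with $n=d$, $T=\ell$, and this $\beta$. For $u\in Z$, define a point of $W$ and its partner by
\[
y^u=(e^u,\,1),\qquad z^u=(ae^u,\,\delta),
\]
and add to $V$ the point $z^*=(\delta e^{-\ell-1},\dots,\delta e^{-\ell-1},\,p(1+2\delta))$. Then $(1-\mu)z^u+\mu z^*\le y^u$, as required.

The last entry of $z^*/y^u$ exceeds $p(1+\delta)$. For $u'\ne u$ and $h=u'-u$, the first $d$ entries of $z^{u'}/y^u$ are $ae^{h_j}$. In case~(ii), one of them is at least $2p$. In case~(i), all of them exceed $1$, and by~\eqref{eq:h} their sum is at least
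\[
da+\frac{|h|^2}3\ge p(1-4\delta)+\frac{16}3p\delta>p(1+\delta).
\]

This configuration has $\Omega(\ell^{d-1}\delta^{-(d-1)/2})$ points $y^u$, and all its coordinates lie in $[e^{-3\ell},e^{3\ell}]$. We take copies of it, multiplied componentwise by $e^\omega$, where $\omega$ ranges over a maximal $14p\ell$-separated subset of the ball of radius $L/8$ about the origin of $H$. There are $\Omega((L/\ell)^d)$ copies, and all lie in $[e^{-L/4},e^{L/4}]^p$. Ratios within a copy are unchanged. If $z$ and $y$ belong to different copies, then by~\eqref{eq:h} some entry of $z/y$ is at least $e^{7\ell-6\ell}\ge8p$. The union of the copies therefore satisfies~\eqref{eq:force}, with $|W|=\Omega(L^d\delta^{-(d-1)/2}/\ell)$.
\end{proof}

Although the set of all supported solutions achieves the guarantee with $\eps=0$~\cite{Bachtler}, no bound polynomial in $L$ holds for the number of them that are needed.

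\begin{corollary}
For $p\ge3$, there are instances in which every set of supported solutions that achieves~\eqref{eq:A} with $\sigma=1$ and $\eps=0$ has $\Omega((\UB/\LB)^{(p-2)/48})$ elements.
\end{corollary}

\begin{proof}
Such a set also achieves the guarantee for each $\eps>0$. For large $L$, apply Theorem~\ref{thm:lower} with $\delta=e^{-L/24}$.
\end{proof}

\section{Applications}\label{sec:appl}

Our algorithms use the same subroutine as those of~\cite{BRTV}, so they apply wherever those do. We assume $p\ge3$ and $L\ge\ell$ in this section.

\subsection{Problems whose weighted sum can be solved exactly}

Examples are the multiobjective shortest path, minimum $s$-$t$-cut, and minimum weight perfect matching problems. Theorem~\ref{thm:main} approximates each solution exactly in one objective, with the nontrivial factors adding up to $p+\eps$. For three objectives, both the number of single objective problems and the bound on the output size drop from
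\[
\O\Big(\frac{L^2}{\eps^2}\Big)\qquad\text{to}\qquad\O\Big(\frac{L^2}{\sqrt\eps\,\log(3/\eps)}\Big).
\]

\subsection{Problems whose weighted sum can be approximated}

Suppose that the weighted sum admits an approximation scheme, as it does for minimum weight vertex cover in planar graphs. Apply Theorem~\ref{thm:main} with $\sigma=1+\eps/(2p)$ and with $\eps/2$ in place of $\eps$. The nontrivial factors again add up to $p+\eps$. Since $\tau=\O(\delta)$, the number of calls has the same order as in the exact case. More generally, $N$ keeps this order as long as $\tau^{p-1}=\O(\sqrt\delta/\ell)$.

For a constant $\sigma>1$, as for minimum weight vertex cover in general graphs or the metric traveling salesman problem, the number of calls drops from $\O((L/\eps)^{p-1})$ to $\O((L/\sqrt\eps)^{p-1})$.

\section{Conclusion}\label{sec:concl}

We have determined, up to a factor depending only on $p$, the number of weighted sum problems required for the multi-factor guarantee of~\cite{BRTV} when $L\ge24\ell$. An exact weighted sum algorithm lowers not only the approximation factors but also the exponent of $1/\eps$ in this number.

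Several questions remain. One is the precise order when $L$ is small compared with $\ell$. Another is the dependence on $p$, which we have not tried to optimize. Finally, Corollary~\ref{cor:drop} suggests asking how many calls are needed to bound the sum of the $k$ largest ratios for $1<k<p-1$.

\appendix

\section{Proof of Lemma~\ref{lem:count}}\label{app:count}

Let $F(u)=\min\{\psi(u),s^2\}-|u|^2$. This is the minimum of $s^2-|u|^2$ and finitely many affine functions with gradients $-2c$. Hence $F$ is concave, and each supergradient of $F$ at $u$ is $-2$ times a convex combination of $u$ and the centers. We assign to each active cell with $\vol K_Q\le\nu$ a large set of supergradients and show that these sets have bounded overlap.

For such a cell $Q$, let
\[
\varphi(u)=F(u)+2m_Q\cdot u-|m_Q|^2=\min\{\psi(u),s^2\}-|u-m_Q|^2,\qquad C_Q=\{u:\varphi(u)>0\}.
\]
The set $C_Q$ is open and convex. It lies in the ball of radius $s$ about $m_Q$ and in $K_Q$, and $\varphi$ vanishes on its boundary. Since $Q$ is active and has diameter at most $s/2$, some $u^*\in Q$ has $\varphi(u^*)>s^2/2$.

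By John's theorem~\cite{John}, $C_Q$ is contained in an ellipsoid of volume at most $d^d\vol C_Q\le d^d\nu$. Write this ellipsoid as a translate of the image of the unit ball under a linear map $M$, so that $|\det M|=\O(\nu)$. Let $\xi\in H$ satisfy $|M^{\mathsf T}\xi|\le s^2/4$. Every boundary point $u$ of $C_Q$ then has $\xi\cdot(u^*-u)\le s^2/2$, and thus
\[
\varphi(u^*)-\xi\cdot u^*>-\xi\cdot u=\varphi(u)-\xi\cdot u.
\]
So $\varphi(u)-\xi\cdot u$ attains its maximum over the closure of $C_Q$ at a point of $C_Q$. By concavity, this is a global maximum. Consequently, each element of
\[
G_Q=\{\xi-2m_Q:\ \xi\in H,\ |M^{\mathsf T}\xi|\le s^2/4\}
\]
is a supergradient of $F$ at a point of $C_Q$. Moreover, $\vol G_Q=\Omega(s^{2d}/\nu)$.

The function $\zeta\mapsto\max_u(F(u)-\zeta\cdot u)$ is finite and convex on $H$, and hence differentiable almost everywhere~\cite[Theorem~25.5]{Rockafellar}. Where it is differentiable, the maximizer $u$ is unique. Thus almost every $\zeta$ is a supergradient of $F$ at only one point. That point lies in $\O(1)$ of the sets $C_Q$, because only $\O(1)$ midpoints are within distance $s$ of it. So almost every $\zeta$ lies in $\O(1)$ of the sets $G_Q$.

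Finally, all sets $C_Q$ are within distance $2s\le2\Gamma$ of $D$. By the description of the supergradients, all sets $G_Q$ lie in one ball of radius $6\Gamma$. Therefore $\sum_Q\vol G_Q=\O(\Gamma^d)$, and the number of cells is $\O(\nu\,\Gamma^ds^{-2d})$.\qed

\section{Finite precision}\label{app:round}

The algorithms can be run in rational arithmetic as follows. Replace each weight $e^{-v_j}$ by a rational number between $e^{-v_j}$ and $(1+\delta')e^{-v_j}$, where $\delta'=\delta/4$. The returned solution is a $\sigma'$-approximation for the exact weights, with $\sigma'=(1+\delta')\sigma$. Run the algorithm with $\sigma'$ and $\delta'$. The guarantee is preserved, because $\sigma'(1+\delta')\le\sigma(1+\delta)$ and Lemma~\ref{lem:one} still holds with $\sigma$. Since $\tau$ grows by $\O(\delta)$, the bounds change by constant factors only.

Each function $|u-c|^2-|g|^2$ equals $|u|^2$ plus an affine function. Round the coefficients of the latter to $\O(\log(L/\delta))$ bits so that, on the ball of radius $\O(L)$ in which all computations take place, the function decreases by an amount between $0$ and $\kappa\delta'$. Here $\kappa\le\frac12$ is a small constant depending on $p$. The function remains nonpositive at $v$, as Lemma~\ref{lem:round} requires. The inequality $\psi\le\delta'$ still implies covering, since $e^{3\delta'/4}\le1+\delta'$, and the gradient bound in Proposition~\ref{prop:scales} persists for small $\kappa$.

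The tests may be approximate. Either outcome is acceptable if $2s\le\min_jq_j<3s$ or if $4R<|g|\le5R$. This preserves $|g|>1/(2p)$ in~\eqref{eq:long} and shortens the tubes by a constant. The proof of Lemma~\ref{lem:local} leaves enough room in the radius of $E_B$ to round $\dir f(x)$. What remains are linear programs, distance computations, and centroids of rational polytopes in fixed dimension. Hence the time spent outside $\WS_\sigma$ is polynomial in the encoding length of the input and in $1/\delta$.

\end{document}
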